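# A LINDEBERG PROOF OF THE BOOTSTRAP LIMIT THEOREM FOR UNFOLDING SPHERE SIZE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wojdyła's limit theorem for the smoothed bootstrap in Wicksell's corpuscle problem is given a short proof without strong approximation. A single Lindeberg replacement compares the bootstrap process with a stationary Gaussian process, and the classical extreme value theorem for such processes is the only non-elementary input. The Gumbel limit is obtained almost surely, for the process centred at its conditional mean, under conditions implied by the original ones. Two corrections to the published statement are shown to be necessary: one concerns a constant, the other the centring. Under the standing assumptions of the original paper, centring at the original estimate is valid if the resampling bandwidth $\eta$ and the estimation bandwidth $h$ satisfy $\eta\log n=o(h)$, and fails if $\eta$ is a fixed positive multiple of $h$.

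**Keywords:** smoothed bootstrap, confidence bands, Lindeberg's method, Gumbel distribution, Wicksell's problem.

**Mathematics Subject Classification:** 62G09, 62G15, 62G20, 60G70.

## 1. INTRODUCTION

This article gives a direct proof of the limit theorem behind bootstrap confidence bands in Wicksell's problem ([13]). In that problem, spheres hidden in an opaque medium are seen only through their profiles on a plane section. The squared sphere radii have a density $f$ supported in $[0,1]$, and the squared profile radii have the density

$$g(z)=\frac1{2m}\int_z^\infty (x-z)^{-1/2}f(x)\,dx,\qquad z\ge0, \tag{1.1}$$

where $m$ is the mean sphere radius. We put $g(z)=0$ for $z<0$. A band for $f$ has to be built from a sample drawn from $g$.

Bands based on a Gumbel limit go back to Bickel and Rosenblatt [2]. They were obtained for deconvolution in [3] and for Wicksell's problem in [16]. Wojdyła [15, Theorem 2.1] then stated the limit theorem for the smoothed bootstrap. His proof, the only one we know, combines:

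- the Komlós–Major–Tusnády coupling;
- the Chung–Smirnov property of smoothed distribution functions ([14]);
- an argument from [3] for changing the time scale of a Brownian bridge;
- the Gumbel limit from [16] for a sequence of non-stationary Gaussian processes.

None of these is needed below. We compare the bootstrap process directly with a stationary Gaussian process by Taylor's formula. The resampling, the smoothing, the variation of $g$ and the boundary of its support all enter through one covariance estimate. The only non-elementary result quoted is the textbook theorem on extremes of a fixed stationary Gaussian process.

The method has well-known sources. Chatterjee [5] combined Lindeberg's replacement [11] with a smoothed maximum. Chernozhukov, Chetverikov and Kato [6, 7] developed direct Gaussian approximation of maxima and of suprema of kernel processes, and Kato and Sasaki [9] applied it to deconvolution. Higher-order Lindeberg expansions appear in [8], and are used in [4] to relax bandwidth conditions for bands. Our Lemma 2.3 is a crude inequality of this family, and no novelty is claimed for its idea. The point is that the crude version suffices. Its fourth-order remainder is $1/(nh^2)$ up to logarithms, which the bandwidth condition of [15] already makes small. Chaining, Stein's method and anti-concentration inequalities are therefore unnecessary.

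Theorem 2.1 of [15] is not true exactly as printed, so we must say what is proved.

1. The constant $C_{K,2}$ must contain $(b-a)^2$ rather than $b-a$, where $[a,b]$ is the interval of the band.
2. The bootstrap estimate $f_n^*$ is centred in [15] at $f_n$, but the proof given there treats it as centred at $E^*f_n^*$. For the smoothed bootstrap these differ. We prove the theorem with centring at $E^*f_n^*$ for all kernels, densities and bandwidths allowed in [15]. Under the standing assumptions of that paper, we also prove it with centring at $f_n$ when $\eta\log n=o(h)$, and disprove that version when $\eta=ch$ for a constant $c>0$.

Section 2 contains the theorem, its proof and the resulting bands. Section 3 treats centring at $f_n$ and is not used in Section 2.

## 2. BOOTSTRAP CONFIDENCE BANDS

Let $Z_1,Z_2,\dots$ be independent with density $g$ and distribution function $G$, and let $G_n$ be the empirical distribution function of $Z_1,\dots,Z_n$. The estimator of $f$ (see [12, 16]) is

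$$f_n(t)=\frac{-2m}{nh^{3/2}\pi}\sum_{i=1}^nK\Big(\frac{t-Z_i}{h}\Big),\qquad t\in\mathbb R. \tag{2.1}$$

Fix $0<a<b<1$. We write $\|\cdot\|$ for the supremum norm on $[a,b]$ and $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$, and put $\ell=\log(1/h)$. The letter $C$ denotes constants independent of $n$, and $n$ is taken large.

### 2.1. BOOTSTRAPPING

Let $P^*$ and $E^*$ denote probability and expectation given the data. Under $P^*$, let $Z_1^*,\dots,Z_n^*$ be independent copies of $Z_I+\eta U$. Here $I$ is uniform on $\{1,\dots,n\}$, and $U$ is independent of $I$ with a fixed density $\bar K_0$. The case $\eta=0$ is the ordinary bootstrap.

Let $f_n^*$ be (2.1) computed from the $Z_i^*$, and let $\tilde g_n$ be an estimator of $g$. For $t\in[a,b]$ put

$$Y_n^\circ(t)=-\frac{n^{1/2}h\pi}{2m\,\tilde g_n(t)^{1/2}}\big[f_n^*(t)-E^*f_n^*(t)\big],\qquad 
Y_n^*(t)=-\frac{n^{1/2}h\pi}{2m\,\tilde g_n(t)^{1/2}}\big[f_n^*(t)-f_n(t)\big].$$

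The two processes coincide when $\eta=0$.

### 2.2. ASSUMPTIONS

**Assumption 1.** The kernel $K\not\equiv0$ is absolutely continuous, $K,K'\in L^1\cap L^2$, and $\int|v|^{2\gamma}K(v)^2\,dv<\infty$ for some $\gamma\in(0,1]$. Also, $E|U|<\infty$.

**Assumption 2.** The bandwidths are non-random, with $h\to0$, $nh^2/(\log n)^9\to\infty$, $\eta\ge0$ and $\eta\ell^4\to0$.

**Assumption 3.** $\|\tilde g_n-g\|=o(1/\ell)$ almost surely.

**Assumption 4.** The density $g$ is Lipschitz on $[0,1]$ and positive on $[a,b]$.

These follow from conditions 1(b), 2(d) and 4(a), named in [15, Theorem 2.1], together with 1(c), 2(e) and 3(a), which its proof also uses.

- Condition 1(b) there makes $K$ differentiable and integrable, with $K'\in L^2$ and $\int|K'(v)||v|^{1/2+\alpha}dv<\infty$. Hence $K'\in L^1$ and $K(v)=O(|v|^{-1/2-\alpha})$, so any $\gamma<\min(\alpha,1)$ will do. Condition 1(c) gives $EU^2<\infty$.
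- Conditions 2(d) and 2(e) give $nh^{2+\theta}\to\infty$ for some $\theta>0$, and $\eta=o(n^{-1/5})$.
- Condition 3(a) is Assumption 3. Condition 4(a) makes $g^{1/2}$ Lipschitz on $[0,1]$ and positive on $[a,b]$.

The next assumption collects the remaining conditions of [15], with absolute continuity of $K_0$ made explicit. It is not needed for Theorem 2.1.

**Assumption 5.** For some integer $k\ge1$:

(a) $K(v)=\int_0^\infty y^{-1/2}K_0'(v+y)\,dy$, where $K_0$ is absolutely continuous on $\mathbb R$, vanishes outside $[-1,1]$, has integral one, and has zero moments of orders $1,\dots,k-1$;

(b) $f^{(k)}$ exists and is bounded on $(0,1)$;

(c) $h=O(n^{-c_0})$ for some $c_0>0$, $(n\ell)^{1/2}h^{k+1}\to0$, and $n\eta^4=o(\log\log n)$;

(d) $EU=0$ and $EU^2<\infty$;

(e) an estimator $\hat m$ satisfies $\hat m-m=O_p(n^{-1/2+\epsilon})$ for every $\epsilon>0$.

### 2.3. MAIN RESULTS

**Theorem 2.1.** *Under Assumptions 1–4, almost surely, for every $x\in\mathbb R$,*

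$$P^*\Big((2\ell)^{1/2}\big[\|Y_n^\circ\|/C_{K,1}^{1/2}-d_n\big]<x\Big)\to\exp\{-2\exp(-x)\},$$

*where*

$$d_n=(2\ell)^{1/2}+\frac{\log\{C_{K,2}^{1/2}/(2\pi)\}}{(2\ell)^{1/2}},\qquad C_{K,1}=\int K^2,\qquad C_{K,2}=\frac{(b-a)^2}{C_{K,1}}\int (K')^2 .$$

The classical result that we quote is the following.

**Theorem 2.2** ([10, Theorem 11.1.5]; see also [2]). *Let $\xi$ be a centred stationary Gaussian process with continuous paths. Suppose that its covariance function is $1-\lambda w^2/2+o(w^2)$ as $w\to0$, with $\lambda>0$, and is $o(1/\log w)$ as $w\to\infty$. If $T,u\to\infty$ and $T\lambda^{1/2}e^{-u^2/2}/(2\pi)\to\tau\in(0,\infty)$, then*

$$P\Big(\sup_{[0,T]}|\xi|\le u\Big)\to e^{-2\tau}.$$

For $y\in\mathbb R^N$, where $N\ge2$, write $|y|=\max_j|y_j|$.

**Lemma 2.3.** *Let $X_1,\dots,X_n$ be i.i.d. centred vectors in $\mathbb R^N$ with $|X_1|\le B$, let $V=n^{-1/2}\sum_iX_i$, and let $\zeta$ be a centred Gaussian vector. Suppose that the coordinates of $X_1$ and $\zeta$ have variances at most $M$, and that their covariance matrices differ entrywise by at most $\Delta$. For $\delta>0$ put $\beta=2\delta^{-1}\log N$ and*

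$$\varepsilon=C_M\Big[\frac1N+\beta^2\Delta+\frac{\beta^3B}{n^{1/2}}+\frac{\beta^4(B^4+N^{1/2})}{n}\Big],$$

*with a suitable $C_M$ depending only on $M$. Then, for all $z\in\mathbb R^N$ and $u\in\mathbb R$,*

$$P(|z+V|\le u-\delta)\le P(|z+\zeta|\le u+\delta)+\varepsilon,$$

*and the same holds with $V$ and $\zeta$ interchanged.*

*Proof.* Put

$$\Phi(y)=e^{-S(y)},\qquad S(y)=2e^{-\beta u}\sum_{j=1}^N\cosh(\beta y_j).$$

If $|y|\le u-\delta$ then $S\le2/N$, and if $|y|>u+\delta$ then $S\ge N^2$. Hence

$$\mathbf 1\{|y|\le u-\delta\}-2/N\le\Phi(y)\le\mathbf 1\{|y|\le u+\delta\}+2/N. \tag{2.2}$$

The mixed partial derivatives of $S$ vanish, and $\sum_j|\partial_j^pS|\le\beta^pS$. So the chain rule gives, for $1\le p\le4$,

$$\sum_{j_1,\dots,j_p}|\partial_{j_1}\cdots\partial_{j_p}\Phi|\le C\beta^p(S+\dots+S^p)e^{-S}\le C\beta^p. \tag{2.3}$$

Expand $\Phi(y+n^{-1/2}X_1)$ and $\Phi(y+n^{-1/2}\zeta)$ about a fixed $y$, with fourth-order remainders, and take expectations. The first moments vanish, and the second moments differ by at most $\Delta$. The third moments of $\zeta$ vanish, and those of $X_1$ are at most $BM$ in absolute value. Finally,

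$$E|\zeta|^4\le\Big(\sum_jE\zeta_j^8\Big)^{1/2}\le CM^2N^{1/2}.$$

By (2.3), the two expectations differ by at most

$$C_M\big[\beta^2\Delta\, n^{-1}+\beta^3Bn^{-3/2}+\beta^4(B^4+N^{1/2})n^{-2}\big],$$

uniformly in $y$.

Now replace $X_1,\dots,X_n$ one at a time by independent copies of $\zeta$, conditioning each time on the other summands. This bounds $|E\Phi(z+V)-E\Phi(z+\zeta)|$ by $n$ times the last display. Inequality (2.2) completes the proof. □

*Proof of Theorem 2.1.* We have $\kappa_n:=\sup|G_n-G|=O\big((n^{-1}\log n)^{1/2}\big)$ almost surely, by Hoeffding's inequality at the points $G^{-1}(j/n)$ and the Borel–Cantelli lemma. Fix a data sequence for which this bound and the one in Assumption 3 hold. Put

$$\psi_t(z)=\frac{K((t-z)/h)}{(hg(t))^{1/2}},\qquad V_n(t)=n^{-1/2}\sum_{i=1}^n\big[\psi_t(Z_i^*)-E^*\psi_t(Z_1^*)\big],$$

so that $Y_n^\circ=(g/\tilde g_n)^{1/2}V_n$. Let $\delta=1/\ell$ and $N=\lceil h^{-3}\rceil$.

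*Step 1. The Gaussian process.* Let $W$ be a two-sided Brownian motion, and put

$$\xi(s)=\int K(s-v)\,dW(v),\qquad \xi_n(t)=\xi(t/h).$$

The process $\xi$ is stationary with covariance $r(w)=\int K(v)K(v+w)\,dv$. We take its version with absolutely continuous paths, whose derivative is $\int K'(s-v)\,dW(v)$. Since $K'\in L^2$,

$$2[r(0)-r(w)]=\|K(\cdot+w)-K\|_2^2=w^2\|K'\|_2^2+o(w^2).$$

The inequality $|w|^\gamma\le|v|^\gamma+|v+w|^\gamma$ and the Cauchy–Schwarz inequality give

$$|w|^\gamma|r(w)|\le C. \tag{2.4}$$

So Theorem 2.2 applies to $\xi/C_{K,1}^{1/2}$, with $\lambda=\|K'\|_2^2/C_{K,1}$. For $T=(b-a)/h$ and $u=d_n+x(2\ell)^{-1/2}$,

$$\frac{T\lambda^{1/2}e^{-u^2/2}}{2\pi}\to\frac{(b-a)\lambda^{1/2}}{C_{K,2}^{1/2}}\,e^{-x}=e^{-x}.$$

Thus $\|\xi_n\|$ has the limit law claimed for $\|Y_n^\circ\|$.

*Step 2. Passing to a grid.* For a function $y$ on $[a,b]$, let $|y|$ denote the maximum of its absolute values at the points $a+j(b-a)/N$, $j=1,\dots,N$. If $y$ is absolutely continuous, the Cauchy–Schwarz inequality gives

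$$0\le\|y\|-|y|\le\Big(N^{-1}\int_a^b (y')^2\Big)^{1/2}.$$

We have $E\int_a^b(\xi_n')^2\le Ch^{-2}$. Also $E^*\int_a^b(V_n')^2\le Ch^{-2}$, because $\int_a^b(\partial_t\psi_t(z))^2dt\le Ch^{-2}$ for every $z$. By Markov's inequality,

$$P(\|\xi_n\|-|\xi_n|>\delta)+P^*(\|V_n\|-|V_n|>\delta)\le Ch\ell^2\to0. \tag{2.5}$$

*Step 3. The covariances.* The distribution function of $Z_1^*$ is within $\kappa_n$ of the one with density $g_\eta(z)=Eg(z-\eta U)$. For absolutely continuous $\phi$ with $\phi,\phi'\in L^1$, integration by parts therefore gives

$$\Big|\frac1hE^*\phi\Big(\frac{t-Z_1^*}{h}\Big)-\int\phi(v)g_\eta(t-hv)\,dv\Big|\le\frac{\kappa_n}{h}\|\phi'\|_1. \tag{2.6}$$

Since $g_\eta$ is bounded and $\kappa_n=o(h)$, the choice $\phi=K$ shows that $|E^*\psi_t(Z_1^*)|\le Ch^{1/2}$.

Next let $s,t\in[a,b]$, $w=(s-t)/h$ and $\phi(v)=K(v)K(v+w)$. By Cauchy–Schwarz, $\|\phi\|_1$, $\|\phi'\|_1$ and $\int|v|^\gamma|\phi(v)|\,dv$ are bounded uniformly in $w$. Because $[a,b]\subset(0,1)$, Assumption 4 gives $|g(z)-g(t)|\le C\min(1,|z-t|)$ for all real $z$. Hence

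$$|g_\eta(t-hv)-g(t)|\le C(\eta+|hv|^\gamma),$$

and (2.6) yields

$$E^*[\psi_t(Z_1^*)\psi_s(Z_1^*)]=\Big(\frac{g(t)}{g(s)}\Big)^{1/2}r(w)+O(\kappa_n/h+\eta+h^\gamma).$$

The factor in front of $r(w)$ is $1+O(h^\gamma|w|^\gamma)$. In view of (2.4), the covariance functions of $V_n$ and $\xi_n$ differ, uniformly on $[a,b]^2$, by at most

$$\Delta=C(\kappa_n/h+\eta+h^\gamma).$$

*Step 4. Conclusion.* Apply Lemma 2.3 to $V_n$ and $\xi_n$ on the grid. Here $B=Ch^{-1/2}$ and $\beta\le C\ell^2$, while $\ell\le\log n$. By Assumption 2,

$$\varepsilon\le C\Big[h^3+\ell^4\Big(\frac{\kappa_n}h+\eta+h^\gamma\Big)+\frac{\ell^6}{(nh)^{1/2}}+\frac{\ell^8}{nh^2}\Big]\to0. \tag{2.7}$$

Together with (2.5), this gives, uniformly in $u$,

$$P(\|\xi_n\|\le u-3\delta)-o(1)\le P^*(\|V_n\|\le u)\le P(\|\xi_n\|\le u+3\delta)+o(1).$$

Since $\delta=o(\ell^{-1/2})$ and the limit law is continuous, $\|V_n\|$ has the same limit law as $\|\xi_n\|$. In particular, $\|V_n\|=O_{p^*}(\ell^{1/2})$. By Assumption 3,

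$$\|Y_n^\circ-V_n\|\le o(1/\ell)\,\|V_n\|=o_{p^*}(\ell^{-1/2}),$$

and the theorem follows. □

With the constant printed in [15], which has $b-a$ in place of $(b-a)^2$, Step 1 gives the limit $\exp\{-2(b-a)^{1/2}e^{-x}\}$. This is why the first correction is necessary. It does not affect the bootstrap bands, which do not involve $d_n$.

Steps 1–4 apply equally to the original sample, with $\kappa_n$ and $\eta$ replaced by zero. Consistency of the bands can therefore also be proved without [16].

**Corollary 2.4.** *Let Assumptions 1–5 hold, and let $0<\alpha<1$. Put $\hat f_n=(\hat m/m)f_n$, and let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|Y_n^\circ\|$ under $P^*$. Then*

$$P\Big(|\hat f_n(t)-f(t)|\le\frac{2\hat m\,\tilde g_n(t)^{1/2}q_{1-\alpha}}{n^{1/2}h\pi}\ \text{ for all }t\in[a,b]\Big)\to1-\alpha.$$

*Proof.* The kernel $K$ vanishes on $[1,\infty)$, and Fubini's theorem gives $\int_0^\infty w^{-1/2}K(v+w)\,dw=-\pi K_0(v)$. Inserting (1.1) into the expectation of (2.1), we obtain

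$$\mu(t):=Ef_n(t)=\int K_0(v)f(t-hv)\,dv,\qquad t>h. \tag{2.8}$$

Hence $\|\mu-f\|=O(h^k)$ by Taylor's formula. The processes

$$\frac{n^{1/2}h\pi}{2\hat m\,\tilde g_n^{1/2}}(\hat f_n-f)\qquad\text{and}\qquad\frac{n^{1/2}h\pi}{2m\,\tilde g_n^{1/2}}(f_n-\mu)$$

therefore differ in norm by $O_p(n^{1/2}h^{k+1}+hn^\epsilon)$, which is $o_p(\ell^{-1/2})$ for $\epsilon<c_0$. The norm of the second process has the limit law of Theorem 2.1, so the norm of the first has it too. Under the same normalization, $q_{1-\alpha}$ converges almost surely to the $(1-\alpha)$-quantile of this law. Slutsky's lemma finishes the proof. □

## 3. RESULTS ON THE CENTRING

We now turn to $Y_n^*$. Put $\rho=\eta/h$ and $L(v)=EK(v-\rho U)-K(v)$. Then

$$Y_n^*=(g/\tilde g_n)^{1/2}(V_n+D_n),\qquad D_n(t)=(nhg(t))^{-1/2}\sum_{i=1}^nL\Big(\frac{t-Z_i}{h}\Big).$$

The term $D_n$ is the one omitted in [15]. It is negligible when the smoothing is light.

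**Proposition 3.1.** *Let Assumptions 1–4 hold and let $\eta\log n=o(h)$. Suppose also that*

$$(n\ell)^{1/2}h\,\|Ef_n^*-Ef_n\|\to0, \tag{3.1}$$

*which is automatic under Assumption 5. Then Theorem 2.1 holds with $Y_n^*$ in place of $Y_n^\circ$. Under Assumption 5, so does Corollary 2.4.*

*Proof.* It suffices to show that $\|D_n\|=o(\ell^{-1/2})$ almost surely. For $ED_n$, this is (3.1).

The function $L$ is bounded uniformly in $n$, and

$$\|L\|_2\le\rho\,E|U|\,\|K'\|_2,\qquad |L(v)-L(v')|\le2\|K'\|_2|v-v'|^{1/2}.$$

The second bound shows that $g^{1/2}(D_n-ED_n)$ varies by at most $C/(nh)$ over any interval of length $n^{-3}$. At each point, this process is a sum of independent centred terms bounded by $C(nh)^{-1/2}$, with total variance at most $C\rho^2$. Bernstein's inequality at $n^3$ equally spaced points and the Borel–Cantelli lemma give

$$\|D_n-ED_n\|=O\big(\rho(\log n)^{1/2}+(nh)^{-1/2}\log n\big)=o(\ell^{-1/2})\quad\text{almost surely}.$$

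It remains to derive (3.1) from Assumption 5. We have $Ef_n^*(t)=E\mu(t-\eta U)$, and $|\mu|\le Ch^{-1/2}$ on $\mathbb R$. By (2.8), on $[a/2,(1+b)/2]$ the derivative $\mu'$ is bounded and Lipschitz, with constant $C/h$ if $k=1$ and $C$ if $k\ge2$. Put $A=h^{-1}$ in the first case and $A=h^{-1/2}$ in the second. Then

$$|\mu(t-s)-\mu(t)+s\mu'(t)|\le CAs^2,\qquad t\in[a,b],\ s\in\mathbb R.$$

By Assumption 5(d), the expression in (3.1) is at most $C(n\ell)^{1/2}hA\eta^2$. This is $O((n\ell)^{1/2}h^2)$ if $k=1$, and $o((h\ell\log\log n)^{1/2})$ if $k\ge2$. Both tend to zero by Assumption 5(c). □

Some additional restriction on $\eta$ is unavoidable.

**Proposition 3.2.** *Let Assumptions 1–4 hold and let $\eta=ch$ for a constant $c>0$. Then, for every $x$ and whatever positive value is given to $C_{K,2}$,*

$$P^*\Big((2\ell)^{1/2}\big[\|Y_n^*\|/C_{K,1}^{1/2}-d_n\big]<x\Big)\to0\quad\text{in probability}.$$

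*Proof.* Now $L$ does not depend on $n$. It is not identically zero, because its Fourier transform is $\hat K(\omega)(Ee^{ic\omega U}-1)$ and $U$ has a density. By Minkowski's inequality, $L$ satisfies the conditions imposed on $K$ in Assumption 1.

Let $\tilde\xi_n$ be the Gaussian process of Step 1 built from $L$. Take $\xi_n$, $\tilde\xi_n$ and the data independent. We apply Lemma 2.3 twice on the grid of Step 2, with errors tending to zero as in (2.7):

- to $V_n$, given the data, with shift $D_n$;
- to $D_n-ED_n$, given $\xi_n$, with shift $\xi_n+ED_n$. Here Step 3 is used for $L$ and the original sample.

Taking expectations and using bounded convergence, we obtain, uniformly in $u$,

$$\begin{aligned}
P(\|V_n+D_n\|\le u)&\le P(|\xi_n+D_n|\le u+2\delta)+o(1)\\
&\le P(|\xi_n+\tilde\xi_n+ED_n|\le u+4\delta)+o(1)\\
&\le P(|\xi_n+\tilde\xi_n|\le u+4\delta)+o(1).
\end{aligned}$$

The last line is Anderson's inequality [1]: translating a symmetric convex set cannot increase its measure under a centred Gaussian law.

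The process $\xi_n+\tilde\xi_n$ is a time-rescaled stationary Gaussian process of variance $\sigma^2=C_{K,1}+\|L\|_2^2>C_{K,1}$. Theorem 2.2 and (2.5) show that $|\xi_n+\tilde\xi_n|/(2\ell)^{1/2}\to\sigma$ in probability. Hence, by Assumption 3,

$$P\big(\|Y_n^*\|\le\sigma'(2\ell)^{1/2}\big)\to0\qquad\text{for every }\sigma'<\sigma.$$

The event in the proposition has the form $\|Y_n^*\|<(1+o(1))(2C_{K,1}\ell)^{1/2}$. Its conditional probability thus has expectation tending to zero. □

The choice $h=n^{-1/3}$, $\eta=0.7h$ meets every bandwidth condition of [15], and $0.7$ is one of the ratios used in the simulations there. Proposition 3.2 therefore refutes the printed statement for every admissible density and kernel. We do not determine the exact range of $\eta$ in which centring at $f_n$ is valid. Centring at $E^*f_n^*$ is valid throughout the range allowed by Assumption 2.
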